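\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}

\begin{document}
\title{A Short Proof of the Outage Common Randomness Capacity Theorem for SISO Slow Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ezzine, Wiese, Deppe and Boche gave a formula for the outage common randomness (CR) capacity of two correlated finite-alphabet memoryless sources with one-way communication over a power-constrained single-input single-output (SISO) slow fading channel with additive white Gaussian noise. We give a short, self-contained proof of this formula and of the outage capacity formula on which it rests. The gain has an arbitrary distribution, neither terminal knows its value, and every outage level $0\le\eta<1$ is allowed. On the channel side, one volume estimate treats all gains at once, because every possible output lies in the plane spanned by the codeword and the noise. On the source side, rejection sampling replaces the analysis of typical sequences.
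\end{abstract}

\begin{IEEEkeywords}
Common randomness, slow fading, outage capacity, rejection sampling.
\end{IEEEkeywords}

\section{Introduction}
Two terminals generate common randomness (CR) when they compute, from their separate observations, random variables that agree with high probability. Such randomness is a resource for distributed protocols \cite{survey} and for identification over channels \cite{AD,AC}. Ahlswede and Csisz\'ar \cite{AC} found the largest rate at which it can be generated from correlated finite sources with the help of a one-way link of limited capacity.

Ezzine, Wiese, Deppe and Boche \cite{EWDB} took the link to be a single-input single-output (SISO) slow fading Gaussian channel, and required agreement only outside a set of gains of probability at most $\eta$. Their main theorem says that the Ahlswede--Csisz\'ar formula holds with the $\eta$-outage capacity as the capacity of the link. They evaluate the outage capacity from the Gaussian coding theorem, its converse and degradedness. Their CR converse uses the Csisz\'ar sum identity \cite[Lemma 17.12]{CK} and an auxiliary fading distribution. Their direct part quotes from \cite{AC} the covering, joint typicality and packing estimates for a random codebook.

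The same authors later treated multiple antennas, by way of a compound channel theorem and with the gain known to the receiver \cite{MIMO}. They also treated uniform CR over arbitrary channels, again quoting the estimates of \cite{AC}; see \cite{general}. Slow fading with an unknown gain is studied by Yang, Durisi, Koch and Polyanskiy \cite{YDKP} and, for multiple access, by Han and Yagi \cite{HY}. Those two works concern message transmission with the error probability averaged over the gain.

This paper gives a shorter proof of both theorems of \cite{EWDB} in their original setting: finite source alphabets, an arbitrary distribution of the gain, and no knowledge of its value at either terminal. No coding theorem is quoted. The proof has three ingredients.

\emph{1) An error event that does not involve the gain.} We decode by the distance from a codeword to the complex line through the output. This is a variant of the angle decoder of \cite{YDKP}, whose geometry goes back to Shannon \cite{Shannon}. As the gain varies, the line stays in one plane. We exclude wrong codewords from a neighborhood of the whole plane, which costs only a polynomial factor. No estimation or quantization of the gain is needed. We have not seen this step elsewhere.

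\emph{2) Exact sampling.} The sender draws the auxiliary sequence by rejection sampling, so that it has exactly the desired joint law with the sources. One geometric series then bounds the error, and one line bounds the entropy. The sampler is a one-message version of that of Braverman and Rao \cite{BR}, which extends correlated sampling \cite{Holenstein}. The use of exact sampling in place of covering and packing lemmas is developed by Li and Anantharam \cite{LA}. Our bound also covers zero outage capacity, as for Rayleigh fading with $\eta=0$, which cannot be reached by approximation from smaller rates.

\emph{3) One inequality for both converses.} We apply Fano's inequality at a single gain, chosen as in the transmission converse of \cite{MIMO}. The classical auxiliary variable of source coding with side information \cite{AK} makes the sum identity unnecessary, and the convex hull description of \cite{WW} justifies the passage to the limit.

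\textit{Paper outline:} Section~\ref{sec:model} recalls the model and states the two theorems. Section~\ref{sec:channel} proves the formula for the outage capacity, and Section~\ref{sec:cr} the formula for the outage CR capacity. Section~\ref{sec:end} concludes.

\textit{Notation:} Logarithms have base $2$. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, $U-X-Y$ for a Markov chain, and $[M]$ for $\{1,\dots,M\}$. Subspaces of $\CC^n$ and their dimensions are complex, and $\|\cdot\|$ is the Euclidean norm. Besides elementary probability, the chain rule, data processing and Fano's inequality, we use three textbook facts:
\begin{itemize}
\item A ball of radius $r$ in $\CC^k$ has volume $\pi^kr^{2k}/k!$.
\item If $\bs Z\in\CC^n$ has a density and $\EE\|\bs Z\|^2\le nv$, then $h(\bs Z)\le n\log(\pi ev)$, with equality for i.i.d.\ $\mc N_\CC(0,v)$ entries.
\item The convex hull of a compact subset of $\mathbb R^d$ is compact.
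\end{itemize}

\section{System Model, Definitions and Main Results}\label{sec:model}
The model and the definitions are those of \cite{EWDB}.

\subsection{System Model}\label{sec:system}
The pairs $(X_i,Y_i)$, $i\in[n]$, are i.i.d.\ with law $P_{XY}$ on a finite set $\mc X\times\mc Y$. Letters of probability zero are discarded. Terminal $A$ sees $X^n$ and Terminal $B$ sees $Y^n$. When $A$ sends $\bs t\in\CC^n$ over the channel $W_G$, Terminal $B$ receives
\[
\bs z=G\bs t+\bs\xi .
\]
The noise $\bs\xi$ has i.i.d.\ $\mc N_\CC(0,\sigma^2)$ entries with $\sigma^2>0$. The gain $G$ is an arbitrary complex random variable, of which the terminals know only the law. The gain, the noise and $(X^n,Y^n)$ are independent.

A \emph{code} $\Gamma$ of size $|\Gamma|=M$ consists of codewords $\bs t_\ell\in\CC^n$ with $\|\bs t_\ell\|^2\le nP$ and disjoint Borel sets $\mc D_\ell\subseteq\CC^n$, $\ell\in[M]$. Its decoder $D$ outputs $\ell$ on $\mc D_\ell$ and, say, $1$ outside all these sets. Its maximum error probability at the gain $g$ is
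\[
e(\Gamma,g)=\max_{\ell}\PP[g\bs t_\ell+\bs\xi\notin\mc D_\ell].
\]

A \emph{protocol} consists of a code and deterministic maps $\Phi$, $f$ and $\Lambda$. Terminal $A$ sends $\bs t_{f(X^n)}$, Terminal $B$ receives $\bs Z$, and they output
\[
K=\Phi(X^n),\qquad L=\Lambda(Y^n,D(\bs Z))
\]
in a common finite alphabet $\mc K$.

\subsection{Rates and Capacities}
Fix $0\le\eta<1$.

\begin{definition}
A number $H$ is an achievable $\eta$-outage CR rate if there is a $c\ge0$ such that, for all $\alpha,\delta>0$ and all large $n$, some protocol satisfies
\begin{gather}
\PP\big[\PP[K\ne L\mid G]\le\alpha\big]\ge1-\eta,\label{eq:err}\\
|\mc K|\le2^{cn},\label{eq:card}\\
H(K)>n(H-\delta).\label{eq:rate}
\end{gather}
The largest such number is the $\eta$-outage CR capacity $C_{\eta,CR}(P)$.
\end{definition}

\begin{definition}\label{def:rate}
A number $R$ is an achievable $\eta$-outage rate if, for all $\theta,\delta>0$ and all large $n$, some code $\Gamma_n$ of length $n$ satisfies
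\[
\log|\Gamma_n|\ge n(R-\delta),\qquad \PP[e(\Gamma_n,G)\le\theta]\ge1-\eta .
\]
The supremum of these numbers is the $\eta$-outage capacity $C_\eta(P)$.
\end{definition}

\subsection{Main Results}
Put
\[
\gamma_0=\sup\{\gamma:\PP[|G|<\gamma]\le\eta\},\quad
C=\log\Big(1+\frac{P\gamma_0^2}{\sigma^2}\Big).
\]
Since $0\le\eta<1$, we have $0\le\gamma_0<\infty$.

\begin{theorem}[\cite{EWDB}]\label{thm:channel}
For every law of $G$ and every $0\le\eta<1$, the channel $W_G$ has $C_\eta(P)=C$.
\end{theorem}

\begin{theorem}[\cite{EWDB}]\label{thm:cr}
In the model of Section~\ref{sec:system}, for every finite-alphabet source $P_{XY}$, every law of $G$ and every $0\le\eta<1$,
\begin{equation}\label{eq:main}
C_{\eta,CR}(P)=\max_{\substack{U:\ U-X-Y\\ I(U;X)-I(U;Y)\le C_\eta(P)}}I(U;X).
\end{equation}
\end{theorem}

Here $U$ ranges over random variables with finitely many values. Allowing general $U$ does not change the maximum; see Remark~\ref{rem:U}.

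\section{Proof of Theorem \ref{thm:channel}}\label{sec:channel}
The function $\gamma\mapsto\PP[|G|<\gamma]$ is nondecreasing and left-continuous. Hence
\begin{align}
\PP[|G|\ge\gamma_0]&\ge1-\eta,\label{eq:good}\\
\PP[|G|<\gamma]&>\eta\qquad\text{for all }\gamma>\gamma_0.\label{eq:bad}
\end{align}
Nothing else about $G$ will be used. By \eqref{eq:good}, the following lemma gives the direct part $C_\eta(P)\ge C$.

\begin{lemma}\label{lem:code}
For every $0<\epsilon<1$ there are codes $\Gamma_n$ of length $n$ and size $M=\lceil2^{(1-\epsilon)nC}\rceil$ with
\[
\sup_{|g|\ge\gamma_0}e(\Gamma_n,g)\to0\qquad(n\to\infty).
\]
\end{lemma}

\begin{proof}
If $C=0$, then $M=1$ and we take $\bs t_1=0$, $\mc D_1=\CC^n$. Let $C>0$, so that $P,\gamma_0>0$, and let $n\ge3$. Put $s_0=2^{-C}$ and fix $s$ with $s_0<s<2^{-(1-\epsilon)C}$. Call a vector \emph{close} to a subspace if its squared distance from that subspace is at most $snP$.

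Draw $2M$ codewords independently and uniformly from the ball of radius $\sqrt{nP}$ in $\CC^n$. Let $\mc D_\ell$ be the set of all $\bs z$ for which $\bs t_\ell$, and no other codeword, is close to $\CC\bs z$. Suppose that $\bs z=g\bs t_\ell+\bs\xi$ with $|g|\ge\gamma_0$.

\emph{The transmitted codeword.} Its squared distance from $\CC\bs z$ is at most
\[
\Big\|\bs t_\ell-\frac{1-s_0}{g}\bs z\Big\|^2
=\Big\|s_0\bs t_\ell-\frac{1-s_0}{g}\bs\xi\Big\|^2\le\Delta_\ell,
\]
where
\[
\Delta_\ell=s_0^2nP+\frac{(1-s_0)^2}{\gamma_0^2}\|\bs\xi\|^2
+\frac{2}{\gamma_0}|\langle\bs t_\ell,\bs\xi\rangle| .
\]
We have $\|\bs\xi\|^2/n\to\sigma^2$ in probability, $\EE|\langle\bs t_\ell,\bs\xi\rangle|^2\le nP\sigma^2$, and $(1-s_0)\sigma^2/\gamma_0^2=s_0P$. So, in probability,
\[
\Delta_\ell/n\to s_0^2P+(1-s_0)s_0P=s_0P<sP .
\]

\emph{The other codewords.} Whatever $g$ is, $\CC\bs z$ lies in $V_\ell=\operatorname{span}(\bs t_\ell,\bs\xi)$. This subspace almost surely has dimension $2$, and it is independent of the other codewords. The points of the ball that are close to $V_\ell$ lie in the product of a ball of radius $\sqrt{nP}$ in $V_\ell$ and a ball of radius $\sqrt{snP}$ in $V_\ell^\perp$. Comparing volumes, each other codeword is close to $V_\ell$ with probability at most
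\[
\frac{\pi^2}{2!}\cdot\frac{(\pi s)^{n-2}}{(n-2)!}\cdot\frac{n!}{\pi^n}=\binom n2s^{n-2}.
\]

Let $E_\ell$ be the event that $\Delta_\ell>snP$ or that some other codeword is close to $V_\ell$. This event does not involve $g$, and outside it $g\bs t_\ell+\bs\xi\in\mc D_\ell$ for every $|g|\ge\gamma_0$. Its probability $\theta_n$ is the same for all $\ell$, and by the choice of $s$,
\[
\theta_n\le\PP[\Delta_\ell>snP]+2M\binom n2s^{n-2}\to0 .
\]
Fix a codebook for which the conditional probabilities of the events $E_\ell$ have average at most $\theta_n$. At least $M$ of them are at most $2\theta_n$. Keep $M$ such codewords with their decoding sets.
\end{proof}

\begin{remark}
The model asks for one decoder that serves all gains outside the outage set, and Lemma~\ref{lem:code} provides it. Degradedness alone gives a decoder that depends on the gain. For example, a codebook containing both $\bs t$ and $-\bs t$ may be good at $g$ and at $-g$, but not with the same decoder.
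\end{remark}

The next lemma is used in both converses.

\begin{lemma}\label{lem:fano}
Let $(K,S,\bs T)$ take finitely many values and be independent of $(G,\bs\xi)$, with $K\in\mc K$, $\bs T\in\CC^n$ and $\|\bs T\|^2\le nP$. If $L=\Psi(S,G\bs T+\bs\xi)$ satisfies \eqref{eq:err} for some measurable $\Psi$, then
\[
H(K|S)\le nC+1+\alpha\log|\mc K| .
\]
\end{lemma}

\begin{proof}
Let $\gamma>\gamma_0$. The probabilities in \eqref{eq:err} and \eqref{eq:bad} add up to more than $1$. So there is a $g$ with $|g|<\gamma$ for which $\bs Z=g\bs T+\bs\xi$ satisfies $\PP[K\ne\Psi(S,\bs Z)]\le\alpha$. By Fano's inequality,
\[
H(K|S)\le I(K;\bs Z|S)+1+\alpha\log|\mc K| .
\]
Since $(K,S)-\bs T-\bs Z$ and $\EE\|\bs Z\|^2\le n(P\gamma^2+\sigma^2)$,
\begin{align*}
I(K;\bs Z|S)\le I(\bs T;\bs Z)&=h(\bs Z)-h(\bs\xi)\\
&\le n\log(1+P\gamma^2/\sigma^2).
\end{align*}
Combine the two bounds and let $\gamma\downarrow\gamma_0$.
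\end{proof}

Now let $R$ be achievable, and take codes $\Gamma_n$ as in Definition~\ref{def:rate} with $\theta<1$. Apply Lemma~\ref{lem:fano} with $K$ a uniform message, $\bs T=\bs t_K$, $S$ constant, $L$ the decoded message and $\alpha=\theta$. It gives
\[
(1-\theta)(R-\delta)\le C+1/n .
\]
Letting $n\to\infty$ and then $\theta,\delta\to0$ yields $R\le C$. This proves Theorem~\ref{thm:channel}.

\section{Proof of Theorem \ref{thm:cr}}\label{sec:cr}
If $U-X-Y$, then $I(U;X)-I(U;Y)=I(U;X|Y)$. By Theorem~\ref{thm:channel}, the constraint in \eqref{eq:main} therefore reads $I(U;X|Y)\le C$.

\subsection{Converse Proof}
\begin{lemma}\label{lem:compact}
The set $\mc S$ of all pairs $(I(U;X),I(U;X|Y))$ with $U-X-Y$ is compact.
\end{lemma}

\begin{proof}
For a law $Q$ on $\mc X$, let $Q'$ be its image under $P_{Y|X}$, and put $\varphi(Q)=(Q,H(Q),H(Q'))$. Choosing $U$ amounts to writing $P_X$ as a convex combination of laws $Q_u=P_{X|U=u}$, and then
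\[
\sum_uP_U(u)\varphi(Q_u)=\big(P_X,H(X|U),H(Y|U)\big).
\]
So these triples are exactly the points with first component $P_X$ in the convex hull of the range of $\varphi$. That range is compact, hence so are the hull and this section of it. The set $\mc S$ is an affine image of the section.
\end{proof}

\begin{remark}\label{rem:U}
Since $(0,0)\in\mc S$, the lemma shows that the maximum in \eqref{eq:main} exists. For a general $U$ the sum above becomes an expectation, which lies in the same compact convex hull. So no new pairs arise.
\end{remark}

Let $H$ be achievable with constant $c$, and let $\epsilon>0$. Take a protocol of length $n\ge1/\epsilon$ that satisfies \eqref{eq:err}--\eqref{eq:rate} with $\alpha=\delta=\epsilon$. Lemma~\ref{lem:fano} with $S=Y^n$ gives
\begin{equation}\label{eq:cond}
H(K|Y^n)\le n\big(C+(1+c)\epsilon\big).
\end{equation}
Let $J$ be uniform on $[n]$ and independent of the sources, and put $U=(K,X^{J-1},J)$. The pair $(X_J,Y_J)$ has law $P_{XY}$. Moreover $U-X_J-Y_J$, because $U$ is a function of $(X^n,J)$, given which $Y_J$ has law $P_{Y|X}(\cdot|X_J)$. As $K$ is a function of $X^n$, the chain rule gives
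\begin{align*}
H(K)&=nH(X)-\sum_{i=1}^nH(X_i|K,X^{i-1})\\
&=nI(U;X_J),\\
H(K|Y^n)&=nH(X|Y)-\sum_{i=1}^nH(X_i|K,X^{i-1},Y^n)\\
&\ge nI(U;X_J|Y_J).
\end{align*}
The inequality comes from replacing $Y^n$ by $Y_i$ in the $i$th term.

By \eqref{eq:rate} and \eqref{eq:cond}, the set $\mc S$ thus contains a point with first coordinate at least $H-\epsilon$ and second coordinate at most $C+(1+c)\epsilon$. Let $\epsilon\to0$. By Lemma~\ref{lem:compact}, some $U$ with $U-X-Y$ has $I(U;X)\ge H$ and $I(U;X|Y)\le C$. This is the converse.

\subsection{Direct Proof}
We first treat a single observation and a noiseless message.

\begin{lemma}\label{lem:sample}
Let $U-X-Y$ have finite alphabets, and write $p=P_{U|X}$ and $q=P_{U|Y}$. For a real $a\ge1$ and an integer $M\ge1$, put
\[
\beta=2\,\PP\big[p(U|X)>a\,q(U|Y)\big]+\frac{a-1}{M}.
\]
For every $\theta>\beta$ there are deterministic maps $\Phi:\mc X\to\mc U$, $f:\mc X\to[M]$ and $\Lambda:\mc Y\times[M]\to\mc U$ with
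\begin{gather*}
\PP[\Phi(X)\ne\Lambda(Y,f(X))]\le\theta,\\
H(\Phi(X))\ge I(U;X)-(\beta/\theta)\log|\mc U| .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\mu$ be the product of counting measure and Lebesgue measure on $\mc U\times[0,a]$. The subsets
\begin{align*}
\mc A_x&=\{(u,v):v\le p(u|x)\},\\
\mc B_y&=\{(u,v):v\le a\,q(u|y)\}
\end{align*}
have measures $1$ and $a$. Independently of $(X,Y)$, draw i.i.d.\ uniform points $(u_j,v_j)$, $j\ge1$, from $\mc U\times[0,a]$. Give each point an independent uniform label in $[M]$. Define the maps as follows:
\begin{itemize}
\item $\Phi(x)$ and $f(x)$ are the $u$-coordinate and the label of the first point in $\mc A_x$;
\item $\Lambda(y,\ell)$ is the $u$-coordinate of the first point in $\mc B_y$ that has label $\ell$.
\end{itemize}
These points exist almost surely. The random triple $\Pi=(\Phi,f,\Lambda)$ takes finitely many values.

\emph{Error.} Fix $(x,y)$ of positive probability. Let $N$ be the index of the first point in $\mc A_x$, and let $\rho=1/(a|\mc U|)$. For a measurable set $\mc E$, the expected number of indices $j\le N$ with $(u_j,v_j)\in\mc E$ is
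\begin{equation}\label{eq:count}
\sum_{j\ge1}(1-\rho)^{j-1}\rho\,\mu(\mc E)=\mu(\mc E).
\end{equation}
Taking $\mc E\subseteq\mc A_x$ shows that the $N$th point is uniform on $\mc A_x$. Hence $\Phi(x)$ has law $p(\cdot|x)$, and the $N$th point misses $\mc B_y$ with probability
\[
d=\mu(\mc A_x\setminus\mc B_y)\le\sum_{u:\ p(u|x)>a\,q(u|y)}p(u|x).
\]
If the $N$th point lies in $\mc B_y$, an error requires an earlier point in $\mc B_y\setminus\mc A_x$ with the same label. That set has measure $a-1+d$, and the labels are independent of the points. By \eqref{eq:count} and the union bound,
\[
\PP[\Phi(x)\ne\Lambda(y,f(x))]\le d+\frac{a-1+d}{M}\le2d+\frac{a-1}{M}.
\]
Since $P_{U|XY}=p$, the average of this bound over $(x,y)$ is at most $\beta$.

\emph{Entropy.} Put $K=\Phi(X)$. Then $(K,X)$ has the law of $(U,X)$, and $\Pi$ is independent of $X$. So
\[
H(K|\Pi)\ge I(K;X|\Pi)=I(K,\Pi;X)\ge I(U;X).
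\]

\emph{Fixing the maps.} By Markov's inequality, the values of $\Pi$ whose error probability exceeds $\theta$ have total probability at most $\beta/\theta<1$. They contribute at most $(\beta/\theta)\log|\mc U|$ to $H(K|\Pi)$. One of the remaining values therefore has both required properties.
\end{proof}

Let $U$ attain the maximum in \eqref{eq:main}, and let $\alpha,\delta>0$. Choose $0<\epsilon<1/3$ with $3\epsilon I(U;X)<\delta$, and put
\begin{gather*}
m=\lfloor(1-3\epsilon)n\rfloor,\qquad a=2^{(1-2\epsilon)nC},\\
M=\lceil2^{(1-\epsilon)nC}\rceil .
\end{gather*}
For $m$ i.i.d.\ copies $(U^m,X^m,Y^m)$ of $(U,X,Y)$, the quantity $\beta$ of Lemma~\ref{lem:sample} is
\[
\beta_n=2\,\PP\Big[\sum_{i=1}^m\log\frac{P_{U|X}(U_i|X_i)}{P_{U|Y}(U_i|Y_i)}>\log a\Big]+\frac{a-1}{M}.
\]
The summands are i.i.d.\ and almost surely bounded, with mean $I(U;X|Y)\le C$. If $C>0$, then $a/M\to0$, and the weak law of large numbers gives $\beta_n\to0$. If $C=0$, then $I(U;X|Y)=0$, so $P_{U|X}=P_{U|XY}=P_{U|Y}$ on the support. In that case every summand vanishes and $a=1$, so $\beta_n=0$.

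For large $n$ we may thus apply Lemma~\ref{lem:sample} with $\theta=\alpha/2$. The terminals use the resulting maps on their first $m$ source symbols, and $A$ sends $f(X^m)$ with the code $\Gamma_n$ of Lemma~\ref{lem:code}. For large $n$ and every $|g|\ge\gamma_0$,
\[
\PP[K\ne L\mid G=g]\le\alpha/2+e(\Gamma_n,g)\le\alpha ,
\]
so \eqref{eq:good} gives \eqref{eq:err}. The alphabet $\mc K=\mc U^m$ satisfies \eqref{eq:card} with $c=\log|\mc U|$. Finally,
\[
\frac{H(K)}{n}\ge\frac mn\Big(I(U;X)-\frac{2\beta_n}{\alpha}\log|\mc U|\Big).
\]
The right-hand side tends to $(1-3\epsilon)I(U;X)>I(U;X)-\delta$, so \eqref{eq:rate} holds with $H=I(U;X)$ for large $n$. This proves Theorem~\ref{thm:cr}.

\section{Conclusion}\label{sec:end}
We have derived the outage capacity of the SISO slow fading Gaussian channel, and its outage CR capacity for finite-alphabet memoryless sources, from textbook facts. The direct parts rest on a ratio of volumes and a geometric series, and the converses share one application of Fano's inequality. The protocols are deterministic and depend on the law of the gain only through $\gamma_0$.

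\end{document}
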